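\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[Identification of level dependent volatility models with jumps]{On the Identification of Level Dependent Volatility Models with Jumps from Perpetual American Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that perpetual American option prices, known for all strikes but only near the current stock price, separate the jumps of a stock from its level dependent volatility. When the jumps are downward, the price, delta and gamma of the puts at a single spot determine the L\'evy measure, which need not have any regularity, and the volatility below the spot. They also determine the volatility above the spot, which is impossible for a diffusion, if and only if the left translates of an integrated tail of the L\'evy measure span $L^1$. For a class of two-sided jumps that includes the Merton, variance gamma, CGMY and normal inverse Gaussian models, put and call prices on an arbitrarily short interval of spots determine the entire volatility function and the entire L\'evy measure among all models with analytic L\'evy densities.
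\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a Brownian motion and let $N$ be an independent Poisson random measure with mean measure $dt\,\nu(dz)$. Consider a stock whose risk neutral dynamics are
\begin{equation}\label{eq:dyn}
dX_t=(r-q)X_t\,dt+\sigma(X_t)X_t\,dB_t+X_{t-}\int_{\R}(e^z-1)\big(N(dt,dz)-\nu(dz)\,dt\big).
\end{equation}
The interest rate $r>0$ and the dividend rate $q\geq0$ are known. By a \emph{model} we will mean a pair $(\sigma,\nu)$ in which $a(y):=\frac12\sigma^2(e^y)$ is Lipschitz on $\R$, $\nu(\{0\})=0$, and
\begin{equation}\label{eq:assump}
0<a_0\leq a\leq a_1<\infty,\qquad \int_\R z(e^z-1)\,\nu(dz)<\infty,
\end{equation}
for some constants $a_0,a_1$. The jumps may have infinite activity and infinite variation. The perpetual American put and call prices are
\[
P(x,K)=\sup_\tau\E^x\{e^{-r\tau}(K-X_\tau)^+\},\qquad C(x,K)=\sup_\tau\E^x\{e^{-r\tau}(X_\tau-K)^+\},
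\]
in which $\tau$ runs over the finite stopping times. For compound Poisson jumps and $q=0$, the convexity and smoothness of $P$ were studied in \cite{B}, where the jump parameters are taken as already calibrated. We will ask the converse question: do the prices determine $\sigma$ and $\nu$?

Without jumps the answer is known. Alfonsi and Jourdain \cite{AJ} and Ekstr\"om and Hobson \cite{EH} showed that the curve $P(x_0,\cdot)$ determines $\sigma$ on $(0,x_0]$, but not above $x_0$. For the upper part one needs calls and dividends \cite{AJ}; see \cite{HK} for other payoffs. It is also shown in \cite{EH} that essentially every arbitrage free curve $P(x_0,\cdot)$ comes from a generalized diffusion. One such curve therefore cannot identify jumps. We will show that its dependence on the spot near $x_0$ can.

Our first result, Theorem~\ref{thm:one}, concerns models with $q=0$ and downward jumps. It describes exactly which of these models share the three curves
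\[
P(x_0,\cdot),\qquad P_x(x_0,\cdot),\qquad P_{xx}(x_0,\cdot).
\]
The curves always determine $\nu$, and $\sigma$ on $(0,x_0]$. They determine $\sigma$ on all of $(0,\infty)$ if and only if the translates $\pi(t+\cdot)$, $t>0$, of
\begin{equation}\label{eq:pi}
\pi(t)=\int(e^{-t}-e^z)^+\nu(dz)
\end{equation}
span a dense subspace of $L^1(0,\infty)$. We will then call $\nu$ \emph{cyclic}, by analogy with the cyclic vectors of the backward shift \cite{DSS}. The negative jumps of the Merton and variance gamma models are cyclic, whereas exponential and bounded log-jumps are not.

Upward jumps can be invisible to puts (Remark~\ref{rem:limits}), so our second result, Theorem~\ref{thm:two}, uses calls as well. Let $q>0$, and let $\nu$ have an analytic density and a unique continuation property. Then put and call prices on any interval of spots determine $\sigma$ everywhere and $\nu$ on both half lines, among all models with analytic L\'evy densities. No parametric form is imposed on either unknown. If $\nu$ is known, then puts suffice, and neither dividends nor analyticity are needed. Both theorems are uniqueness results for exact data.

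The method of \cite{AJ,EH} does not extend to \eqref{eq:dyn}. It rests on the factorization $P(x,K)=c(K)\varphi(x)$ in the continuation region, and on the formula $K-P/P_K$ for the exercise level. Both fail when the stock can jump across that level, which then becomes a third unknown function. Joint calibration of volatility and jumps to American prices was studied numerically in \cite{He}. For European prices there is a forward equation \cite{CGMY}, on which the regularization methods of \cite{KM,AZ} are built. In L\'evy models jumps can be read from short maturity asymptotics \cite{L}, and perpetual prices are given by the Wiener--Hopf factors \cite{M}. We are not aware of an earlier identification theorem for perpetual options in the model \eqref{eq:dyn}. The use of unique continuation to recover a coefficient far from the observations comes from the fractional Calder\'on problem \cite{GSU}; see \cite{BS} for this property of L\'evy operators.

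The paper is organized as follows. Section~\ref{sec:forward} collects what we need about the pricing problem. In Section~\ref{sec:one} we will derive a linear equation for the exercise boundary. We will then recover the boundary and the L\'evy measure together, moving down from the spot, and find that the remaining ambiguity is the kernel of a Hankel operator. In Section~\ref{sec:two} we will recover first passage distributions from prices and continue them to very low and very high stock prices. The L\'evy measure is then identified by joining these two ends of the model into one operator.

\section{The Forward Problem}\label{sec:forward}

We will work with $Y=\log X$, and $\E^y$ will refer to $Y_0=y$. We have
\[
dY_t=(r-q-a(Y_t))\,dt+\sqrt{2a(Y_t)}\,dB_t+dZ_t,
\]
in which $Z$ is a L\'evy process without Gaussian part. The difference of two solutions satisfies a linear equation with bounded coefficients. Hence $Y^y<Y^{y'}$ if $y<y'$, and $Y^{y'}-Y^y\to0$ locally uniformly in probability as $y'-y\to0$. Put
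\begin{gather*}
\Gamma f=f''-f',\qquad Jf(y)=\int\big[f(y+z)-f(y)-(e^z-1)f'(y)\big]\nu(dz),\\
\cB f=(r-q)f'+Jf-rf,\qquad L=a\Gamma+\cB .
\end{gather*}
Note that $\Gamma=x^2\partial_x^2$ in the variable $x=e^y$. The bracket equals $\int_0^z(e^{z-t}-1)\Gamma f(y+t)\,dt$, so, as in \cite{CGMY,KM},
\begin{equation}\label{eq:k}
Jf(y)=\int_\R k(t)\,\Gamma f(y+t)\,dt,\qquad
k(t)=\begin{cases}\int(e^{z-t}-1)^+\nu(dz),&t>0,\\ \int(1-e^{z-t})^+\nu(dz),&t<0.\end{cases}
\end{equation}
Here $k\in L^1(\R)$ by \eqref{eq:assump}, and $k''+k'=\nu$ away from zero. Let $\cW=W^{2,\infty}(\R)$, and let $\|\cdot\|$ denote the supremum norm of a function or the total variation of a measure. For $f\in\cW$ the function $Jf$ is uniformly continuous, and for each $\eps>0$
\begin{equation}\label{eq:interp}
\|f'\|+\|Jf\|\leq\eps\|f''\|+C_\eps\|f\|.
\end{equation}

\begin{lemma}\label{lem:linear}
Let $a$ be any measurable function with values in $[a_0,a_1]$. Then $L:\cW\to L^\infty$ is a bijection, $\|f\|\leq\|Lf\|/r$, and $\|f''\|\leq C\|Lf\|$, in which $C$ depends only on $a_0,a_1,r,q,\nu$.
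\end{lemma}

\begin{proof}
We first show that $Lf\geq0$ implies $f\leq0$. Suppose that $f(y_n)\to M=\sup f>0$. Then $f'(y_n)\to0$ since $f''$ is bounded, and $\limsup Jf(y_n)\leq0$ by Fatou's lemma. As $f$, $f'$ and $Jf$ are uniformly continuous, there is $\delta>0$ such that $af''\geq rM/2$ a.e.\ on $(y_n-\delta,y_n+\delta)$ for large $n$. This gives $f(y_n+\delta)+f(y_n-\delta)>2M$ for large $n$, a contradiction.

Applying this to $\pm f-\|Lf\|/r$ gives the first bound, and \eqref{eq:interp} gives the second. Surjectivity follows by the method of continuity along $(a_0+s(a-a_0),s\nu)$, $0\leq s\leq1$.
\end{proof}

The lemma also covers $L-\lambda$ and $a\Gamma-\lambda$ for $\lambda>0$, which correspond to other values of $r,q,\nu$. Dynkin's formula holds for $f\in\cW$ by mollification, since by the occupation times formula $Y$ spends no time in a Lebesgue null set.

Let $\tau_b=\inf\{t\geq0:Y_t\leq b\}$, and define
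\begin{gather*}
H_b(y,dv)=\E^y\{e^{-r\tau_b};Y_{\tau_b}\in dv\},\qquad s_b(y)=1-\E^y\{e^{-r\tau_b}\},\\
G_b(y,dv)=\E^y\int_0^{\tau_b}e^{-rt}1_{\{Y_t\in dv\}}dt .
\end{gather*}
The strong Markov property and the compensation formula give
\begin{align}
H_bH_c&=H_c,\qquad H_bs_c=s_c-s_b,&&c<b,\label{eq:markov}\\
H_b(y,A)&=\int G_b(y,dv)\,\nu(A-v),&&A\subset(-\infty,b),\ y>b.\label{eq:comp}
\end{align}
The function $s_b$ is nondecreasing, vanishes on $(-\infty,b]$, and is positive on $(b,\infty)$.

\begin{lemma}\label{lem:passage}
\begin{enumerate}
\item[(i)] As $y-b\downarrow0$, both $s_b(y)$ and $H_b(y,(-\infty,b))$ tend to zero, uniformly in $b$.
\item[(ii)] The map $b\mapsto s_b(y)$ is continuous. If $f\in\cW$, then $H_bf$ is continuous.
\item[(iii)] For $y>b$, the measure $G_b(y,\cdot)$ charges every open subinterval of $(b,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The continuous martingale part of $Y$ is a Brownian motion run at a speed between $2a_0$ and $2a_1$. On $[0,t]$ the rest of $Y-Y_0$ is bounded by $Ct+\sup_{s\leq t}|Z_s|$, which is $o(\sqrt t)$ in probability. This proves the claim about $s_b$. It also gives $p>0$ such that $\P^y(\tau_b\leq v^2)\geq p$ whenever $v$ is small and $y-b\leq v$.

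By the strong Markov property, $\Theta=\sup_yG_b(y,(b,b+v))$ satisfies $\Theta\leq v^2+(1-p)\Theta$. Since also $\Theta\leq1/r$, we get $\Theta\leq Cv^2$ for all $v>0$. Now \eqref{eq:comp} yields
\[
H_b(y,(-\infty,b))\leq\int\min\{Cz^2,s_b(y)/r\}\,\nu(dz)\to0.
\]

(ii) By \eqref{eq:markov}, $0\leq s_c-s_b\leq s_c(b)$ for $c<b$. Next, let $y<y'$ and let $\tau$ be the passage time of $Y^y$ below $b$. Then
\[
H_bf(y')-H_bf(y)=\E\big\{e^{-r\tau}\big(H_bf(Y^{y'}_\tau)-f(Y^y_\tau)\big)\big\}.
\]
Both claims now follow from (i).

(iii) Given $y'>b$, add the drift $(y'-y)/t$ on $[0,t]$ by an equivalent change of measure. If $t$ is small, then under the new measure $Y$ stays close to the segment from $y$ to $y'$ with high probability.
\end{proof}

Let us write $u_K(y)=P(e^y,K)$ and $w_K(y)=u_K(y)-K+e^y$.

\begin{lemma}\label{lem:put}
We have $u_K\in\cW$. There is an increasing homeomorphism $b:(0,\infty)\to\R$ such that $w_K=0$ on $(-\infty,b(K)]$, while $w_K>0$ and $Lu_K=0$ on $(b(K),\infty)$. Moreover,
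\begin{equation}\label{eq:envelope}
\partial_Ku_K(y)=1-s_{b(K)}(y).
\end{equation}
\end{lemma}

\begin{proof}
We use penalization. Let $h(y)=(K-e^y)^+$. By Lemma~\ref{lem:linear} and the contraction principle, there is $f_\eps\in\cW$ with $f_\eps-\eps Lf_\eps=\max(h,f_\eps)$. If $T$ is an independent exponential time with mean $\eps$, then
\[
f_\eps(y)\geq\E^y\{e^{-rT}h(Y_T)\}\geq h(y)-\eps rK.
\]
Hence $0\leq-Lf_\eps=(h-f_\eps)^+/\eps\leq rK$, and $(f_\eps)$ is bounded in $\cW$. A limit point $f$ satisfies $f\geq h$, $-rK\leq Lf\leq0$, and $Lf=0$ on $\{f>h\}$. By Dynkin's formula $f=u_K$, and the entrance time of $\{u_K=h\}$ attains the value. This set equals $\{w_K=0\}$, since $u_K>0$ by Lemma~\ref{lem:passage}(iii).

Taking the supremum over bounded stopping times, we have
\[
w_K(y)+K=\sup_\tau\E^y\Big\{e^{-r\tau}\max(K,X_\tau)+\int_0^\tau qe^{-rt}X_t\,dt\Big\}.
\]
Thus $w_K$ is nondecreasing. It vanishes somewhere, since $Lu_K\equiv0$ would force $u_K\equiv0$. This defines $b(K)<\log K$.

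In fact $w_K$ is strictly increasing on $(b(K),\infty)$. For $b(K)<y<y'$, and a bounded stopping time $\tau$ not exceeding the passage time of $Y^y$ below $b(K)$, we have
\[
w_K(y')-w_K(y)\geq\E\big\{e^{-r\tau}\big(w_K(Y^{y'}_\tau)-w_K(Y^y_\tau)\big)\big\}.
\]
Now $w_K'=u_K'+e^y>0$ on some half line $(R,\infty)$. By Lemma~\ref{lem:passage}(iii) we can choose $\tau$ with $\P(Y^y_\tau>R)>0$, and then the right side is positive.

Since $w_K$ is nonincreasing in $K$, the function $b$ is nondecreasing and right continuous. Suppose that $b(K)=b(K')=b$ with $K<K'$. Then $f=w_K-w_{K'}\geq0$ vanishes on $(-\infty,b]$, and $Lf=r(K-K')$ on $(b,\infty)$. As $f(b)=f'(b)=0$ and $Jf(b)\geq0$, we get $f''(b+)<0$, a contradiction.

Suppose next that $b(K-)<b(K)$. Passing to the limit from smaller strikes, we find that
\[
0=Lu_K(y)=qe^y-rK+\int w_K(y+z)\,\nu(dz),\qquad b(K-)<y<b(K).
\]
This is impossible, because $qe^y+\int w_K(y+z)\nu(dz)$ is strictly increasing where it is positive. Finally, if $b\leq c$ everywhere, then $K-e^{c+1}\leq u_K(c+1)\leq K(1-s_c(c+1))$, which fails for large $K$. So $b$ is a homeomorphism.

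Using $\tau_{b(K)}$ for the other strikes shows that $1-s_{b(K)}(y)$ is a subgradient of the convex function $K\mapsto u_K(y)$. It is continuous in $K$, which gives \eqref{eq:envelope}.
\end{proof}

We will denote the inverse of $b$ by $\kappa$. The equation $Lu_K=0$ shows that $u_K$ is $C^2$ except at $b(K)$. Objects that belong to a second model $(\tilde\sigma,\tilde\nu)$ will carry a tilde.

\section{The Main Result for Downward Jumps (Theorem~\ref{thm:one}) and its Proof}\label{sec:one}

In this section $q=0$ and all L\'evy measures are carried by $(-\infty,0)$. By a change of currency unit we take $x_0=1$. For $t>0$ let
\[
\ell(t)=r+k(-t)=r+e^t\pi(t),\qquad \Lambda(t)=-\ell'(t)=e^t\int_{z<-t}e^z\nu(dz).
\]
The function $\ell$ determines $\nu$ and decreases to $r$. The function $e^{-t}\Lambda(t)$ is nonincreasing, and $\Lambda(t)\leq\nu((-\infty,-t))$. Near zero, $\ell(t)$ and $t\,\nu((-\infty,-t))$ are integrable. In particular $t\ell(t)$ is absolutely continuous and vanishes at zero.

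Let $\gamma_K=\Gamma w_K$ and $b=b(K)$. We have $w_K'(y)-w_K(y)=\int_b^y\gamma_K$ and $Lw_K(y)=rK$ for $y>b$. By \eqref{eq:k},
\begin{equation}\label{eq:gamma}
a(y)\gamma_K(y)+\int_b^y\ell(y-v)\gamma_K(v)\,dv=rK,\qquad w_K(y)=\int_b^y(e^{y-v}-1)\gamma_K(v)\,dv .
\end{equation}
We will use the adjoint of this Volterra equation, which does not involve the strike. Convolutions in this section are taken on $[0,\infty)$.

\begin{lemma}\label{lem:volterra}
Let $c\in\R$ and $A(t)=a(c-t)$. For $f\in L^1(0,T)$ the equation
\begin{equation}\label{eq:volterra}
A\psi+\ell*\psi=f
\end{equation}
has a unique solution in $L^1(0,T)$. If $f$ is absolutely continuous, so is $\psi$. If $f$ is Lipschitz and vanishes at zero, so is $\psi$. If $T=c-b(K)>0$, then
\begin{equation}\label{eq:dual}
\int_{b(K)}^cf(c-v)\gamma_K(v)\,dv=rK\int_0^T\psi(t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Equip the three spaces with the norms
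\[
\|e^{-\lambda t}\psi\|_{L^1},\qquad|\psi(0)|+\|e^{-\lambda t}(|\psi|+|\psi'|)\|_{L^1},\qquad\|e^{-\lambda t}(|\psi|+|\psi'|)\|_{L^\infty}.
\]
Multiplication by $1/A$ is bounded uniformly in $\lambda$. Since $(\ell*\psi)'=\psi(0)\ell+\ell*\psi'$, convolution with $\ell$ has norm at most $\|e^{-\lambda t}\ell\|_{L^1}$. Hence $\psi\mapsto(f-\ell*\psi)/A$ is a contraction for large $\lambda$. For \eqref{eq:dual}, multiply the first equation in \eqref{eq:gamma} by $\psi(c-y)$ and integrate over $(b(K),c)$.
\end{proof}

The next lemma solves the free boundary problem for all strikes by one linear equation.

\begin{lemma}\label{lem:mu}
The equation
\begin{equation}\label{eq:mu}
a(v)\mu(v)+\int_0^\infty\ell(t)\mu(v+t)\,dt=e^{-v},\qquad v\in\R,
\end{equation}
has exactly one continuous solution for which $e^v\mu(v)$ is bounded. The function $e^v\mu(v)$ is Lipschitz and bounded below by a positive constant, and
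\begin{equation}\label{eq:kappa}
\frac1{r\kappa(b)}=\int_b^\infty\mu(v)\,dv,\qquad b\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Solve \eqref{eq:volterra} with $f(t)=e^{-c}(e^t-1)$ and put $\mu_c(v)=\psi(c-v)1_{\{v\leq c\}}$. By \eqref{eq:gamma} and \eqref{eq:dual},
\[
\int_b^c\mu_c(v)\,dv=\frac{e^{-c}w_{\kappa(b)}(c)}{r\kappa(b)},\qquad b<c.
\]
The right side is nonincreasing in $b$, so $\mu_c\geq0$. Then \eqref{eq:volterra} gives $\mu_c(v)\leq e^{-v}/a_0$. As $c\to\infty$ we have $e^{-c}w_K(c)\to1$. A weak-$*$ limit point of $e^v\mu_c(v)$ therefore yields $\mu\geq0$ satisfying \eqref{eq:kappa}, and satisfying \eqref{eq:mu} a.e. The integral in \eqref{eq:mu} is continuous, so $\mu$ has a continuous version.

Choose $\delta>0$ with $\int_0^\delta\ell\leq a_0/2$. Let $g=a\mu$ and $M=\max_{[v,v+\delta]}g$. Since $\ell$ is nonincreasing, \eqref{eq:mu} implies that
\[
g(v)\geq g(v')+e^{-v}-e^{-v'}-M/2,\qquad v\leq v'\leq v+\delta.
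\]
Take for $v'$ first a maximum point and then $v+\delta$, and add. This gives $2g(v)\geq e^{-v}(1-e^{-\delta})$.

The function $p=e^v\mu$ satisfies $ap+\int_0^\infty\ell(t)e^{-t}p(\cdot+t)\,dt=1$. The part of the integral over $t>\delta$ is Lipschitz, since its kernel has bounded variation. Hence
\[
a_0\|p(\cdot+h)-p\|\leq C|h|+\tfrac12a_0\|p(\cdot+h)-p\|,
\]
and $p$ is Lipschitz.

If $\eta$ is the difference of two solutions, then $S(v)=\int_v^\infty\eta$ vanishes at $+\infty$ and satisfies
\[
-a(v)S'(v)+rS(v)+\int_0^\infty\big(S(v)-S(v+t)\big)\Lambda(t)\,dt=0 .
\]
At a positive maximum of $S$ over a half line $[v_0,\infty)$ the left side would be positive. Thus $S\leq0$, and by symmetry $S=0$.
\end{proof}

\begin{remark}
For constant $\sigma$ the function $e^v\mu(v)$ is constant, and \eqref{eq:kappa} gives the exercise level $rK/(a+r+\int_0^\infty\pi)$. This is the formula of \cite{M} for spectrally negative L\'evy processes.
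\end{remark}

From now on $A(t)=a(-t)$. Let $\psi_0,\psi_1,\psi_2$ be the solutions of \eqref{eq:volterra} on $[0,\infty)$ with right sides
\[
f_0(t)=e^t-1,\qquad f_1(t)=1,\qquad f_2(t)=\ell(t).
\]
For $K<\kappa(0)$ and $T=-b(K)$, equations \eqref{eq:gamma} and \eqref{eq:dual} give
\begin{equation}\label{eq:data}
\int_0^T\psi_0=\frac{P+1-K}{rK},\qquad\int_0^T\psi_1=\frac{P_x-P+K}{rK},\qquad\int_0^T\psi_2=1-\frac{a(0)P_{xx}}{rK},
\end{equation}
in which $P$ and its derivatives are evaluated at $(1,K)$. The upper limit $T$ is not observed. So the data trace a curve in $\R^3$ whose parametrization is unknown. The positivity of the Wronskian-type function $V$ below will allow us to find it.

\begin{lemma}\label{lem:ratios}
The function $\psi_1$ is continuous and positive. For $j=0,2$ let $\rho_j=\psi_j/\psi_1$ and $Q_j(t,s)=(\rho_j(t)-\rho_j(s))\psi_1(s)$. On bounded intervals $\rho_0$ is Lipschitz, $\rho_2$ is integrable, and $t\rho_2(t)$ is absolutely continuous. Moreover,
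\begin{gather}
\rho_j(t)=f_j(t)+\int_0^t\ell(t-s)Q_j(t,s)\,ds,\qquad j=0,2,\label{eq:rho}\\
V(t):=e^t-\int_0^t\Lambda(t-s)Q_0(t,s)\,ds>0,\qquad t\geq0.\label{eq:V}
\end{gather}
\end{lemma}

\begin{proof}
The function $g=A\psi_1=1-\ell*\psi_1$ is absolutely continuous and $g(0)=1$. Suppose that it has a first zero $t$. Let $t'<t$ maximize $g$ on $[t-\delta,t]$. Since $\ell$ is nonincreasing,
\[
g(t')=g(t')-g(t)\leq\int_{t'}^t\ell(t-s)\psi_1(s)\,ds\leq\frac{g(t')}{a_0}\int_0^\delta\ell ,
\]
which is false for small $\delta$. So $\psi_1>0$.

The function $t\psi_j$ solves \eqref{eq:volterra} with right side $tf_j-(t\ell)*\psi_j$. By Lemma~\ref{lem:volterra}, $t\psi_2$ is absolutely continuous, while $t\psi_1$ and $\psi_0$ are Lipschitz and vanish at zero. Hence $t\psi_1'$ and $\psi_0/t$ are locally bounded, and the regularity claims follow. To get \eqref{eq:rho}, subtract $\rho_j(t)$ times the equation for $\psi_1$ from the equation for $\psi_j$.

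Since $|Q_0(t,s)|\leq C(t-s)$, the function $V$ is continuous, and $t\mapsto\ell(t-s)Q_0(t,s)$ is absolutely continuous and vanishes at $t=s$. We may therefore differentiate \eqref{eq:rho} for $j=0$. This gives $\rho_0'=V+\rho_0'\,(\ell*\psi_1)$, that is, $A\psi_1\rho_0'=V$.

Suppose that $V$ has a first zero $t$. Then $t>0$ and $\rho_0$ increases on $[0,t]$. Let $t'<t$ maximize $e^{-u}V(u)$ on $[t-\delta,t]$, with maximum $M>0$. Then $\rho_0'\leq CM$ on $[t',t]$, with $C$ independent of $\delta$. Because $e^{-t}\Lambda(t-s)\leq e^{-t'}\Lambda(t'-s)$ for $s<t'$,
\begin{align*}
M=e^{-t'}V(t')-e^{-t}V(t)&\leq e^{-t}\int_0^t\Lambda(t-s)\big(\rho_0(t)-\rho_0(s\vee t')\big)\psi_1(s)\,ds\\
&\leq CM\int_0^t\Lambda(h)\min(h,\delta)\,dh .
\end{align*}
This is again false for small $\delta$.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $\theta$ be an increasing homeomorphism of $[0,\infty)$ such that $\int_0^{\theta(t)}\tilde\psi_j=\int_0^t\psi_j$ for all $t$ and $j=0,1,2$. Then $\theta(t)=t$, $\tilde\nu=\nu$, and $\tilde a=a$ on $(-\infty,0]$.
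\end{lemma}

\begin{proof}
The case $j=1$ shows that $\theta$ is $C^1$, with $\tilde\psi_1(\theta)\theta'=\psi_1>0$. The other two cases give $\tilde\rho_j(\theta)=\rho_j$. Define
\[
d(t)=\theta(t)-t,\qquad E(t)=\tilde\ell(\theta(t))-\ell(t),\qquad R(t,s)=\tilde\ell(\theta(t)-\theta(s))-\tilde\ell(\theta(t-s)).
\]
Write \eqref{eq:rho} for the second model at $\theta(t)$, substitute $\theta(s)$ for the variable of integration, and subtract \eqref{eq:rho} for the first model. We obtain
\begin{align}
e^{\theta(t)}-e^t+\int_0^t\big(E(t-s)+R(t,s)\big)Q_0(t,s)\,ds&=0,\label{eq:E0}\\
E(t)+\int_0^t\big(E(t-s)+R(t,s)\big)Q_2(t,s)\,ds&=0.\label{eq:E2}
\end{align}
Let $t_0\geq0$ be maximal such that $d=E=0$ on $(0,t_0)$, and suppose that $t_0<\infty$. For $\delta\in(0,1)$ put
\[
D_1=\max_{[0,t_0+\delta]}|d|,\qquad D_2=\int_0^{t_0+\delta}h|E(h)|\,dh .
\]
Below, $C$ does not depend on $\delta$, and $o(1)$ refers to $\delta\to0$, uniformly in $t\in[t_0,t_0+\delta]$.

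Let $c_0>0$ be the minimum of $\theta'$ on $[0,t_0+1]$. The two arguments of $\tilde\ell$ in $R(t,s)$ are at least $c_0(t-s)$, and they differ by at most $3D_1$. Therefore
\begin{equation}\label{eq:R}
|R(t,s)|\leq D_1\,\Xi(t-s),\qquad \Xi(h):=3\tilde\nu((-\infty,-c_0h)),
\end{equation}
and $h\,\Xi(h)$ is integrable on $(0,t_0+1)$.

We first estimate $D_2$. With $\chi(t)=t\rho_2(t)$ we have
\[
t\big(\rho_2(t)-\rho_2(t-h)\big)=\int_0^h\chi'(t-u)\,du-h\rho_2(t-h).
\]
Since $\chi'$ and $\rho_2$ are integrable, their integrals over intervals of length $\delta$ are uniformly small. Hence
\[
\int_{t_0\vee h}^{t_0+\delta}t\,|Q_2(t,t-h)|\,dt\leq o(1)\,h,\qquad\text{uniformly in }0<h<t_0+\delta.
\]
Take absolute values in \eqref{eq:E2}, multiply by $t$, and integrate over $(t_0,t_0+\delta)$. By \eqref{eq:R} and Fubini's theorem,
\begin{equation}\label{eq:D2}
D_2\leq o(1)\,(D_2+D_1).
\end{equation}

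We next estimate $D_1$ from \eqref{eq:E0}. We have $e^{\theta(t)}-e^t=d(t)(e^{t_0}+o(1))$. As $|Q_0(t,s)|\leq C(t-s)$, the term containing $E$ is at most $CD_2$ in absolute value. For the term containing $R$, fix $\eps>0$ and let $\delta<\eps$. If $s\in(\eps,t_0-\eps)$, an interval that may be empty, then $d(s)=d(t-s)=0$, and so
\[
R(t,s)=-d(t)\int_0^1\tilde\Lambda\big(t-s+u\,d(t)\big)\,du .
\]
As $\delta\to0$ the last integral converges boundedly to $\tilde\Lambda(t_0-s)=\Lambda(t_0-s)$ for almost every such $s$. Here we use that $\tilde\Lambda$ is a.e.\ continuous and that $\tilde\ell=\ell$ on $(0,t_0)$. By \eqref{eq:R}, the remaining values of $s$ contribute at most $CD_1$ times the integral of $h\,\Xi(h)$ over a set of measure at most $3\eps$. Since $\eps$ is arbitrary,
\[
\int_0^tR(t,s)Q_0(t,s)\,ds=-d(t)\int_0^{t_0}\Lambda(t_0-s)Q_0(t_0,s)\,ds+o(1)D_1 .
\]
Thus \eqref{eq:E0} yields
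\begin{equation}\label{eq:D1}
V(t_0)D_1\leq CD_2+o(1)D_1 .
\end{equation}

By \eqref{eq:V}, \eqref{eq:D2} and \eqref{eq:D1}, we have $D_1=D_2=0$ for small $\delta$. This contradicts the choice of $t_0$. Therefore $\theta(t)=t$, $\tilde\ell=\ell$ and $\tilde\psi_1=\psi_1$. Finally, $A=(1-\ell*\psi_1)/\psi_1=\tilde A$.
\end{proof}

In the next statement $P_{xx}$ is the left second derivative; this matters only for $K=\kappa(0)$. Recall that $x_0=1$ and that cyclicity was defined at \eqref{eq:pi}.

\begin{thm}\label{thm:one}
Let $q=0$, and let $(\sigma,\nu)$ and $(\tilde\sigma,\tilde\nu)$ be models without upward jumps. The following are equivalent.
\begin{enumerate}
\item[(i)] $(P,P_x,P_{xx})(x_0,K)=(\tilde P,\tilde P_x,\tilde P_{xx})(x_0,K)$ for all $K>0$.
\item[(ii)] $P(x,K)=\tilde P(x,K)$ for all $x\leq x_0$ and $K>0$.
\item[(iii)] $\tilde\nu=\nu$, $\tilde\sigma=\sigma$ on $(0,x_0]$, and
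\begin{equation}\label{eq:hankel}
\int_0^\infty\ell(t+y)\big(\tilde\mu(y)-\mu(y)\big)\,dy=0,\qquad t>0.
\end{equation}
\end{enumerate}
If $\nu$ is cyclic, these conditions imply that $\tilde\sigma=\sigma$ on $(0,\infty)$. If $\nu$ is not cyclic, then for every $\sigma$ they hold for a continuum of different $\tilde\sigma$.
\end{thm}

\begin{proof}
Assume (i). We have $\kappa(0)=\tilde\kappa(0)$, since this is the smallest $K$ with $P(1,K)=K-1$. Letting $K\uparrow\kappa(0)$ in the last identity of \eqref{eq:data} gives $a(0)=\tilde a(0)$. By \eqref{eq:data}, Lemma~\ref{lem:strip} then applies to $\theta(t)=-\tilde b(\kappa(-t))$. Hence $\tilde\nu=\nu$, and $\tilde a=a$ and $\tilde\kappa=\kappa$ on $(-\infty,0]$. By \eqref{eq:kappa}, $\tilde\mu=\mu$ there. Subtracting the two equations \eqref{eq:mu} at $v=-t$ gives \eqref{eq:hankel}. This proves (iii).

Assume (iii), and let $\eta=\tilde\mu-\mu$. The function $t\mapsto\eta(-t)$ solves \eqref{eq:volterra} with $f=0$, so $\eta=0$ on $(-\infty,0]$. Letting $t\to\infty$ in \eqref{eq:hankel} gives $\int_0^\infty\eta=0$. By \eqref{eq:kappa}, $\tilde\kappa=\kappa$ on $(-\infty,0]$. For $K<\kappa(0)$, uniqueness for the Volterra equation \eqref{eq:gamma} gives $\tilde w_K=w_K$ on $(-\infty,0]$. For $K\geq\kappa(0)$ both functions vanish there. This proves (ii), and (ii) clearly implies (i).

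In terms of the bounded function $p(y)=e^y\eta(y)$, condition \eqref{eq:hankel} is equivalent to
\begin{equation}\label{eq:annih}
\int_0^\infty e^{-y}p(y)\,dy=0\qquad\text{and}\qquad\int_0^\infty\pi(t+y)p(y)\,dy=0,\quad t>0.
\end{equation}
If $\nu$ is cyclic, this forces $p=0$. Then $\tilde\mu=\mu>0$ on $\R$, and \eqref{eq:mu} gives $\tilde a=a$.

Suppose that $\nu$ is not cyclic. By the Hahn--Banach theorem some bounded $p\neq0$ satisfies the second condition in \eqref{eq:annih}. Extend it by zero to $(-\infty,0]$. That condition is preserved by translation to the right, so after a one-sided mollification we may assume that $p$ is Lipschitz. Now replace $p$ by $p-e\,p(\cdot-1)$. This function is still nonzero, and it satisfies both conditions. Put
\[
\eta(v)=e^{-v}p(v),\qquad\Phi(v)=\int_0^\infty\ell(t)\eta(v+t)\,dt,\qquad a_\eps=\frac{a\mu-\eps\Phi}{\mu+\eps\eta}.
\]
The functions $e^v\eta$ and $e^v\Phi$ are bounded and Lipschitz, and they vanish on $(-\infty,0]$. By Lemma~\ref{lem:mu}, for small $|\eps|$ the pair $(a_\eps,\nu)$ defines a model, and $a_\eps=a$ on $(-\infty,0]$. The unique solution of \eqref{eq:mu} for this model is $\mu+\eps\eta$. These models are therefore distinct, and they all satisfy (iii).
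\end{proof}

\begin{remark}
By Taylor's formula, (i) holds as soon as the put prices agree on a set of spots that accumulates at $x_0$. So the theorem can also be read as a statement about prices alone.
\end{remark}

\begin{cor}
The data in Theorem~\ref{thm:one}(i) determine $\sigma$ on $(0,\infty)$ in case (a) below, and do not determine it in case (b).
\begin{enumerate}
\item[(a)] The support of $\nu$ is unbounded and $\int_{z<-1}e^{\lambda|z|}\nu(dz)<\infty$ for all $\lambda$. An example is a Gaussian law restricted to $(-\infty,0)$.
\item[(b)] The support of $\nu$ is bounded, or its density is an exponential polynomial.
\end{enumerate}
If $\nu$ has the completely monotone density $\int e^{-s|z|}m(ds)$, the data determine $\sigma$ on $(0,\infty)$ if and only if
\[
\sum_{s\in\operatorname{supp}m}\frac1{1+s}=\infty.
\]
This holds for the negative jumps of the variance gamma and CGMY models.
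\end{cor}

\begin{proof}
Let $p$ be bounded and satisfy the second condition in \eqref{eq:annih}. Write $\hat p(\lambda)=\int_0^\infty e^{-\lambda y}p(y)\,dy$.

(a) Extend $\pi$ by zero. The function $F(t)=\int_0^\infty\pi(t+y)p(y)\,dy$ is bounded and vanishes for $t>0$. Hence
\[
\hat p(\lambda)\int_0^\infty e^{\lambda t}\pi(t)\,dt=\int_{-\infty}^0e^{\lambda t}F(t)\,dt
\]
is bounded for $\lambda\geq1$. Since $\pi>0$ on $(0,\infty)$, the function $\hat p$ decays faster than every exponential along the real axis. By the Phragm\'en--Lindel\"of principle, $p=0$.

(b) The translates of $\pi$ either vanish outside a common bounded set or span a finite dimensional space.

In the completely monotone case $\pi(t)=\int e^{-(1+s)t}\frac{m(ds)}{s(1+s)}$. So the condition on $p$ says exactly that $\hat p(1+s)=0$ on the support of $m$. If the sum diverges, these zeros violate the Blaschke condition in $\operatorname{Re}\lambda>1/2$, and $p=0$. If it converges, take the Blaschke product of the right half plane with these zeros and divide it by $(1+\lambda)^2$. The result is the Laplace transform of a bounded $p\neq0$.
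\end{proof}

\section{The Main Result for Two-Sided Jumps (Theorem~\ref{thm:two}) and its Proof}\label{sec:two}

We now allow $q\geq0$ and jumps of both signs. The equation for $\gamma_K$ is then no longer of Volterra type, and we will need two definitions.

We call $\nu$ \emph{antilocal} if it has the following property. If $f$ is continuous, $|f(y)|\leq C(1+e^y)$, and both $f$ and $\int f(\cdot+z)\nu(dz)$ vanish on a nonempty open interval, then $f\equiv0$.

We call $\nu$ \emph{analytic} if it has a density $n$ with the following property. For each $\eps>0$ there is $\delta>0$ such that $n(z)$ and $e^zn(z)$ have bounded holomorphic extensions to
\[
\{\operatorname{Re}z<-\eps,\ |\operatorname{Im}z|<\delta\}\quad\text{and}\quad\{\operatorname{Re}z>\eps,\ |\operatorname{Im}z|<\delta\},
\]
respectively. The two halves of $n$ need not be related, and $n=0$ is allowed.

\begin{remark}\label{rem:sym}
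Let $q>0$. Under the measure with density process $e^{-(r-q)t}X_t/X_0$, the process $1/X$ follows \eqref{eq:dyn} with $r$ and $q$ interchanged. Its volatility is $\sigma(1/\cdot)$ and its L\'evy measure is $\hat\nu(dz)=e^{-z}\nu(-dz)$. This transformation preserves \eqref{eq:assump} and analyticity. It also preserves antilocality, as one sees by replacing $f(y)$ with $e^yf(-y)$. If $H^c$ denotes the analogue of $H_b$ for the first passage above $c$, then
\[
C(x,K)=xK\hat P(1/x,1/K),\qquad H^c(y,dv)=e^{y-v}\hat H_{-c}(-y,-dv).
\]
So statements about puts and $H_b$ have counterparts for calls and $H^c$.
\end{remark}

In the next three lemmas we assume that, for some $-\infty\leq\alpha<\beta<\infty$,
\begin{equation}\label{eq:agree}
u_K=\tilde u_K\quad\text{on }(\alpha,\beta)\text{ for all }K>0 .
\end{equation}

\begin{lemma}\label{lem:laws}
If $\alpha<b<y<\beta$, then $H_b(y,\cdot)=\tilde H_b(y,\cdot)$ on $(\alpha,b]$.
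\end{lemma}

\begin{proof}
Since $\kappa(c)=\inf\{K:w_K(c)=0\}$, we have $\kappa=\tilde\kappa$ on $(\alpha,\beta)$. By \eqref{eq:envelope}, $s_c=\tilde s_c$ on $(-\infty,\beta)$ for each $c\in(\alpha,\beta)$. Let $\eta$ be the restriction of $H_b(y,\cdot)-\tilde H_b(y,\cdot)$ to $(\alpha,b]$. By \eqref{eq:markov},
\begin{equation}\label{eq:eta}
\int s_c\,d\eta=0,\qquad\alpha<c\leq b.
\end{equation}
Put $\eta_c=\eta H_c$. For $\alpha<c'<c\leq b$, \eqref{eq:markov} and \eqref{eq:eta} give $\int s_{c'}\,d\eta_c=0$. As $s_{c'}$ is nondecreasing and $s_{c'}(c)>0$, it follows that $|\eta_c(\{c\})|\leq|\eta_c|((c',c))$. Letting $c'\uparrow c$ shows that $\eta_c$ has no atom at $c$.

Fix $c\in(\alpha,b)$ and $\eps\in(0,1)$. Take a partition $b=c_0>\dots>c_n=c$, and put $m_i=|\eta_{c_i}|((c_{i+1},c_i])$. The measure $\eta_{c_{i+1}}=\eta_{c_i}H_{c_{i+1}}$ has no atom at $c_{i+1}$. Therefore
\[
\eta_{c_{i+1}}=\eta_{c_i}|_{(-\infty,c_{i+1})}+\xi_i,
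\]
in which $\xi_i$ is the part of the mass in $(c_{i+1},c_i]$ that is carried strictly below $c_{i+1}$. If the partition is fine enough, Lemma~\ref{lem:passage}(i) gives $\|\xi_i\|\leq\eps m_i$. Then $\|\eta_{c_{i+1}}\|\leq\|\eta_{c_i}\|-(1-\eps)m_i$, and consequently
\[
\big\|\eta_c-\eta|_{(-\infty,c)}\big\|\leq\eps\sum_im_i\leq\frac{\eps}{1-\eps}\|\eta\| .
\]
Thus $\eta_c=\eta|_{(-\infty,c)}$. On the other hand, $\eta_c(\R)=\int(1-s_c)\,d\eta=\eta(\R)$. Hence $\eta([c,b])=0$ for every $c\in(\alpha,b)$, and $\eta=0$.
\end{proof}

\begin{lemma}\label{lem:above}
If $\tilde\nu=\nu$ and $\nu$ is antilocal, then $\tilde a=a$ on $(\alpha,\infty)$.
\end{lemma}

\begin{proof}
Fix $\alpha<b<y<\beta$ and let $\omega=G_b(y,\cdot)-\tilde G_b(y,\cdot)$. For a test function $\phi$ with small support, put $f(u)=\int\phi(u+v)\,\omega(dv)$. If $\phi(u+\cdot)$ is supported in $(\alpha,b)$, then $f(u)=0$. For such $u$ we also have $\int f(u+z)\nu(dz)=0$, by \eqref{eq:comp} and Lemma~\ref{lem:laws}. Antilocality gives $f\equiv0$, and so $\omega=0$.

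By \eqref{eq:comp} and Lemma~\ref{lem:laws}, the measures $H_b(y,\cdot)$ and $\tilde H_b(y,\cdot)$ now coincide on $\R$. Dynkin's formula in the two models gives
\[
\int(a-\tilde a)(v)\,\Gamma\phi(v)\,G_b(y,dv)=0,\qquad\phi\in C_c^\infty(\R).
\]
So $(a-\tilde a)G_b(y,\cdot)$ is a distributional solution of $g''+g'=0$. It vanishes on $(-\infty,b)$, hence everywhere. Lemma~\ref{lem:passage}(iii) gives $\tilde a=a$ on $(b,\infty)$, and we let $b\downarrow\alpha$.
\end{proof}

\begin{lemma}\label{lem:below}
Let $\nu$ be antilocal. Suppose that $H_b(y,\cdot)=\tilde H_b(y,\cdot)$ on $\R$ whenever $\alpha<b<y<\beta$. Then \eqref{eq:agree} holds with $\alpha=-\infty$.
\end{lemma}

\begin{proof}
Fix $b\in(\alpha,\beta)$. If $K\geq\kappa(b)$, then both prices equal $K-e^y$ on $(-\infty,b]$. Let $K<\kappa(b)$ and $f=H_b(u_K-\tilde u_K)$. This function is bounded and continuous, and it equals $u_K-\tilde u_K$ on $(-\infty,b]$. On $(b,\beta)$ we have $H_bu_K=u_K$ and $H_b\tilde u_K=\tilde H_b\tilde u_K=\tilde u_K$. Hence $f=0$ on $(\alpha,\beta)$.

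Let $F=\int f(\cdot+z)\nu(dz)$, which is continuous on $(b,\beta)$. Let $T$ be the exit time from a small interval around $y\in(b,\beta)$. The strong Markov property and the compensation formula give
\[
0=f(y)=\E^y\{e^{-rT}f(Y_T)\}=\E^y\int_0^Te^{-rt}F(Y_t)\,dt .
\]
Shrinking the interval gives $F(y)=0$. By antilocality, $f\equiv0$.
\end{proof}

To identify $\nu$ we will need a uniform lower bound on the gamma of a European put with exponential maturity. Convexity in jump models was studied in \cite{ET,B}. We obtain it by an iteration in the spirit of \cite{B}, arranged so that $a$ may be discontinuous.

\begin{lemma}\label{lem:convex}
Let $a$ be measurable with values in $[a_0,a_1]$, let $h(y)=(1-e^y)^+$, and let $f\in\cW$ solve $-Lf=h$. Then $-\cB f(0)\geq c_*$, in which $c_*>0$ depends only on $a_0,r,q,\nu$.
\end{lemma}

\begin{proof}
We first show that $\Gamma f\geq0$. In this proof convexity refers to the variable $e^y$. Let $F$ be bounded and convex, and let $g=(1-\eps a\Gamma)^{-1}F$. Then $g(y)=\E^yF(Y^0_T)$, in which $Y^0$ is the diffusion with generator $a\Gamma$ and $T$ is an independent exponential time. Since $e^{Y^0}$ is a martingale, Jensen's inequality gives $g\geq F$. Hence $\Gamma g=(g-F)/(\eps a)\geq0$.

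The operator $T_\eps F(y)=e^{-r\eps}\E F(y+(r-q)\eps+Z_\eps)$ also preserves convexity. Therefore the fixed point $f_\eps$ of the contraction $F\mapsto(1-\eps a\Gamma)^{-1}(T_\eps F+\eps h)$ is convex. It satisfies $\|f_\eps\|\leq\eps/(1-e^{-r\eps})$ and
\[
a\Gamma f_\eps+\frac1\eps\int_0^\eps T_s\cB f_\eps\,ds=-h.
\]
By \eqref{eq:interp} the family $(f_\eps)_{\eps\leq1}$ is bounded in $\cW$, and by \eqref{eq:k} the functions $\cB f_\eps$ are equicontinuous. Every limit point as $\eps\to0$ therefore equals $f$. So $\gamma:=\Gamma f\geq0$.

The function $g:=-h-\cB f$ is continuous and equals $a\gamma\geq0$ a.e. Let $\phi(y)=(\delta-|y|)^+$ and $M(\delta)=\max_{[-\delta,\delta]}g$. Apply the functional
\[
F\longmapsto F(\delta)+F(-\delta)-2F(0)+\int F\phi'
\]
to $g=-h-\cB f$. On smooth $F$ this functional equals $\int\phi\,\Gamma F$. We obtain
\[
g(\delta)+g(-\delta)-2g(0)+\int g\phi'=-\delta-\int\gamma\,\big(J^*\phi-(r-q)\phi'-r\phi\big),
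\]
in which $J^*\phi(v)=k(v-\delta)+k(v+\delta)-2k(v)+\int k(v-y)\phi'(y)\,dy$.

For $|v|>\delta$ we have $J^*\phi(v)=\int\phi(v-z)\nu(dz)\geq0$. For $|v|<\delta$ we have $J^*\phi(v)\geq-2k(v)-\|k\|_{L^1}$ and $0\leq\gamma\leq M(\delta)/a_0$. Hence there is $\delta_0>0$, depending only on $a_0,r,q,\nu$, such that
\[
2g(0)\geq\delta+g(\delta)+g(-\delta)-M(\delta)/2,\qquad0\leq\delta\leq\delta_0 .
\]
Taking $\delta=\delta_0$ gives $2g(0)\geq\delta_0-M(\delta_0)/2$. Taking $\delta=|y_1|$, in which $y_1$ maximizes $g$ on $[-\delta_0,\delta_0]$, gives $2g(0)\geq M(\delta_0)/2$. Adding these, we get $-\cB f(0)=g(0)\geq\delta_0/4$.
\end{proof}

The exponent of a L\'evy process is determined by its two Wiener--Hopf factors. The next lemma is a substitute for this fact. It uses downward passage only at low levels and upward passage only at high levels, where the volatilities may be unrelated. It needs no regularity of $\nu$ or $\tilde\nu$.

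\begin{lemma}\label{lem:glue}
Let $q>0$ and $\alpha,\beta\in\R$. Suppose that $H_b(y,\cdot)=\tilde H_b(y,\cdot)$ for all $b<y<\beta$, and that $H^c(y,\cdot)=\tilde H^c(y,\cdot)$ for all $\alpha<y<c$. Then $\tilde\nu=\nu$.
\end{lemma}

\begin{proof}
Put $\Delta=\tilde J-J$ and $\zeta=\tilde a/a-1$. On any open set where $Lf=0$, we have $\tilde Lf=\Delta f-\zeta\cB f$, and the right side is continuous on $\R$.

Let $b<\beta-1$, and let $f\in\cW$ satisfy $Lf=0$ on $(b,\infty)$. Then $f=H_bf$. So $g=\tilde H_bf-f$ vanishes on $(-\infty,\beta)$, and $\|g\|\leq2\|f\|$. Let $T$ be the exit time from a small interval around $y\in(b,b+1)$. In the second model, apply the strong Markov property to $f+g$, Dynkin's formula to $f$, and the compensation formula to $g$. This gives
\[
0=\tilde\E^y\int_0^Te^{-rt}\Big(\tilde Lf(Y_t)+\int g(Y_t+z)\,\tilde\nu(dz)\Big)dt .
\]
Shrinking the interval and then letting $y\downarrow b$, we get
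\begin{equation}\label{eq:left}
|\Delta f(b)-\zeta(b)\cB f(b)|\leq2\|f\|\,\tilde\nu\big([\beta-b-1,\infty)\big).
\end{equation}

Now let $c>\alpha+1$, and let $f=f^0+\lambda e^{y-c}$, with $f^0\in\cW$, satisfy $Lf=0$ on $(-\infty,c)$. Since $q>0$, we have $\E\{e^{-rt}X_t\}\to0$, and hence $f=H^cf$. The function $\tilde H^cf-f$ vanishes on $(\alpha,\infty)$. It is bounded by $2(\|f^0\|+|\lambda|)$, because $e^{-rt}X_t$ is a supermartingale. The same argument gives
\begin{equation}\label{eq:right}
|\Delta f(c)-\zeta(c)\cB f(c)|\leq2(\|f^0\|+|\lambda|)\,\tilde\nu\big((-\infty,\alpha-c+1]\big).
\end{equation}

Choose $b_n\to-\infty$ and $c_n\to\infty$ along which $\zeta(b_n)$ and $\zeta(c_n)$ converge, say to $\zeta_-$ and $\zeta_+$. Define
\[
a_n(y)=\begin{cases}a(b_n+y),&y>0,\\ a(c_n+y),&y\leq0,\end{cases}\qquad L_n=a_n\Gamma+\cB .
\]
Let $F$ be the sum of an element of $\cW$ and a multiple of $e^y$. By Lemma~\ref{lem:linear}, the solutions of
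\[
L_nf_n=1_{(-\infty,0)}L_nF
\]
form a bounded sequence in $\cW$. Since $\Gamma$ and $\cB$ commute with translations, $L$ annihilates $f_n(\cdot-b_n)$ on $(b_n,\infty)$ and annihilates $(F-f_n)(\cdot-c_n)$ on $(-\infty,c_n)$. Apply \eqref{eq:left} to the first function and \eqref{eq:right} to the second, and add. As $\Delta$ also commutes with translations,
\begin{equation}\label{eq:glued}
\Delta F(0)=\zeta_+\cB F(0)+(\zeta_--\zeta_+)\cB f_n(0)+o(1),\qquad n\to\infty.
\end{equation}

First take $F=1/r-e^y/q$. Then $\Delta F=0$ and $L_nF=\cB F=e^y-1$. In particular $\cB F(0)=0$ and $-L_nf_n=(1-e^y)^+$. By Lemma~\ref{lem:convex}, \eqref{eq:glued} forces $\zeta_-=\zeta_+$. Next take $F=1$, which gives $\zeta_+=0$. Hence $\Delta F(0)=0$ for every $F\in\cW$. For $F\in C_c^\infty(\R\setminus\{0\})$ this says that $\int F\,d\tilde\nu=\int F\,d\nu$.
\end{proof}

\begin{thm}\label{thm:two}
Let $(\sigma,\nu)$ and $(\tilde\sigma,\tilde\nu)$ be models, with $\nu$ antilocal. Let $I\subset(0,\infty)$ be a nonempty open interval, and suppose that $P=\tilde P$ on $I\times(0,\infty)$.
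\begin{enumerate}
\item[(a)] If $\tilde\nu=\nu$, then $\tilde\sigma=\sigma$ on $(0,\infty)$.
\item[(b)] If $q>0$, both L\'evy measures are analytic, and $C=\tilde C$ on $I\times(0,\infty)$, then $\tilde\nu=\nu$ and $\tilde\sigma=\sigma$ on $(0,\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
We may take $I=(e^\alpha,e^\beta)$ with $\alpha,\beta$ finite.

(a) By Lemma~\ref{lem:above}, $\tilde a=a$ on $(\alpha,\infty)$. Hence $\tilde H_b=H_b$ for $b>\alpha$. Lemma~\ref{lem:below} extends \eqref{eq:agree} to $(-\infty,\beta)$. A second application of Lemma~\ref{lem:above} gives $\tilde a=a$ on $\R$.

(b) Let $\alpha<b<y<\beta$. By \eqref{eq:comp}, on $(-\infty,b)$ the measure $H_b(y,\cdot)$ has the real analytic density
\[
u\longmapsto\int n(u-v)\,G_b(y,dv).
\]
The same is true in the second model. By Lemma~\ref{lem:laws} the two measures agree on $(\alpha,b]$, so they agree on $\R$. Lemma~\ref{lem:below} extends \eqref{eq:agree} to $(-\infty,\beta)$. Then Lemma~\ref{lem:laws} gives $H_b(y,\cdot)=\tilde H_b(y,\cdot)$ for all $b<y<\beta$.

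By Remark~\ref{rem:sym}, the call prices give in the same way $H^c(y,\cdot)=\tilde H^c(y,\cdot)$ for all $\alpha<y<c$. Lemma~\ref{lem:glue} yields $\tilde\nu=\nu$, and (a) completes the proof.
\end{proof}

\begin{cor}
The L\'evy measures of the Merton, variance gamma, CGMY and normal inverse Gaussian models are analytic and antilocal. Theorem~\ref{thm:two} therefore applies to every model with such jumps.
\end{cor}

\begin{proof}
Let $f$ be as in the definition of antilocality, with a bounded interval $(\alpha,\beta)$. A Gaussian density $n$ is clearly analytic in our sense. The function $y\mapsto\int f(v)n(v-y)\,dv$ is entire, so it vanishes identically. This says that the two-sided Laplace transform of $fn$ is zero, and hence $f=0$.

In the other three models (with the usual range $[0,2)$ for the CGMY activity index) we have
\[
n(\pm t)=\int e^{-st}m_\pm(ds),\qquad t>0,
\]
and the supports of $m_\pm$ are half lines. By \eqref{eq:assump}, $m_+$ is carried by $(1,\infty)$. This representation gives analyticity. Define
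\[
F_-(y)=\int_{-\infty}^\alpha f(v)n(v-y)\,dv,\qquad F_+(y)=\int_\beta^\infty f(v)n(v-y)\,dv .
\]
For each $\eps>0$ these functions are holomorphic and bounded on $\operatorname{Re}y>\alpha+\eps$ and on $\operatorname{Re}y<\beta-\eps$, respectively. Since $F_-=-F_+$ on $(\alpha,\beta)$, they combine into a bounded entire function. It tends to zero as $y\to+\infty$, so $F_-=F_+=0$.

Now
\[
F_-(y)=\int e^{-sy}\Big(\int_{-\infty}^\alpha e^{sv}f(v)\,dv\Big)m_-(ds).
\]
The inner integral therefore vanishes for $m_-$-almost every $s$, and by analyticity for all $s>0$. Thus $f=0$ on $(-\infty,\alpha]$. The same argument applies to $[\beta,\infty)$.
\end{proof}

\begin{remark}\label{rem:limits}
Puts alone cannot identify upward jumps in general. Let $\sigma$ be constant and let $\nu\neq0$ be carried by $(0,\infty)$. Then $H_b(y,\cdot)=e^{-\lambda(y-b)}\delta_b$ for $y>b$, in which $\lambda>0$ solves $Le^{-\lambda y}=0$. The Black--Scholes model with
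\[
\tilde a=a+\int_0^\infty k(t)e^{-\lambda t}\,dt
\]
has the same $\lambda$, and hence the same put prices at every spot and strike. So the absence of upward jumps cannot be dropped from Theorem~\ref{thm:one}.

We do not know whether analyticity and antilocality can be removed from Theorem~\ref{thm:two}(b). In particular, double exponential jumps are analytic but not antilocal, so the theorem allows them for $\tilde\nu$ but not for $\nu$.
\end{remark}

\end{document}
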